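# Lower Bounds for Constant-Depth Reductions to Laplacian Systems with Algebraic Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the reduction from general linear systems to 2-commodity Laplacians, due to Kyng and Zhang and implemented in $\mathsf{TC}^0$ by Huang, has no counterpart of constant depth and nearly linear size for ordinary Laplacians. This holds for reductions that output a matrix of polynomial dimension and recover the answer as the sign, with a margin, of a low-degree polynomial in the entries of its pseudoinverse. The linear recovery used by these authors is a special case. For sparse, polynomially conditioned systems with $n$ equations, a depth-$d$ threshold circuit needs $n^{1+c}$ wires for some $c=c(d)>0$, even with degree $n^c$ and $n^c$ bits of precision. With polylogarithmic degree and precision, a polynomial-size $\mathsf{AC}^0$ circuit must output $n^{3/2}/\mathrm{polylog}\,n$ edges, which is tight for our hard systems. With two commodities, $O(n)$ edges and no gates suffice.

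## 1 Introduction

Linear systems in undirected Laplacians can be solved approximately in nearly linear time [ST14]. They can also be solved in probabilistic logarithmic space [DLT17] and in deterministic nearly logarithmic space [MRSV17]. By contrast, inverting a general well-conditioned matrix is complete for quantum logarithmic space [Ta13, FL18, FR21].

Kyng and Zhang [KZ17] showed that a small extension of Laplacians, with two variables at each vertex, already captures general systems under nearly linear time reductions. Ding et al. [DKPZ22] proved a similar result for simplicial complexes. Huang [Hua20] implemented the Kyng–Zhang reductions in $\mathsf{TC}^0$ and so obtained the corresponding space hardness. His result includes *strict* 2-commodity matrices, in which each edge carries all three types of equations.

In this paper we ask how far the target of these reductions can be shrunk. Is the second commodity necessary? Can the three weights on a strict edge be made comparable? The results above give a conditional obstacle for Laplacians: a logspace reduction with polynomial weights and accuracy would put quantum logspace inside probabilistic logspace. We give unconditional obstacles, which also allow exponentially large weights.

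### 1.1 Our results

We work with a simple class of sparse systems. An input consists of $n$ linear forms
$$x_{a_1}+x_{a_2}-x_{a_3}-x_{a_4},\qquad a_1,\dots,a_4\in\{0,\dots,n\},$$
where $x_0=0$ and the indices are written in binary. The forms are the rows of an $n\times n$ matrix $A$, and the first form is $x_1$. The input is *legal* if $A$ is invertible, $\|A^{-1}\|\le n^4$, and the solution of $Ax=e_1$ has $|x_n|\ge1$. The task is to find $\chi=\operatorname{sign}(x_n)$. Any solver with inverse-polynomial accuracy does this.

The *weight* of a polynomial is the sum of the absolute values of its coefficients. We write $M^+$ for the pseudoinverse of $M$.

**Definition 1.** Let $\Delta=\Delta(n)\ge\log n$ be an integer. A *$\Delta$-reduction* consists of an encoder and a decoder.

- The *encoder* is a Boolean circuit that outputs a list of *elements* and some auxiliary bits. An element $e$ consists of four *labels* in $[N]$, where $N\le\mathrm{poly}(n)$, and a symmetric $4\times4$ matrix of $\Delta$-bit integers. It defines a quadratic form on $\mathbb R^N$ in the labelled coordinates, with matrix $M_e$. On legal inputs every $M_e$ is positive semidefinite, and the nonzero eigenvalues of $M=\sum_eM_e$ lie in $[2^{-\Delta},2^\Delta]$.
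- The *decoder* is a real polynomial $P$ in the auxiliary bits and the entries of $M^+$. It does not depend on the input, has degree at most $\Delta$ and weight at most $2^\Delta$, and satisfies $\chi P\ge1$ on legal inputs.

The reduction is *near-Laplacian* if, on every legal input, each element satisfies $L_e\preceq M_e\preceq\Delta L_e$ for some weighted undirected Laplacian $L_e$.

A Laplacian edge is a near-Laplacian element. A 2-commodity edge is the element
$$w_1(x_i-x_j)^2+w_2(y_i-y_j)^2+w_3(x_i-y_i-x_j+y_j)^2 .$$
It is strict if all three weights are positive, and it is near-Laplacian if in addition their ratios are at most $\Delta/3$.

The reductions in [KZ17, Hua20] make one solver call and recover the solution linearly. An exact solution is a valid output of an approximate solver, so such recovery gives a decoder of constant degree. Definition 1 also covers $t$ successive calls in which each right-hand side is a linear function of earlier solutions, provided the encoder outputs all matrices and coefficients in advance. With $B$-bit data, place the matrices block-diagonally and take $\Delta=O(t(B+\log n))$.

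Our threshold circuits may use arbitrary real weights and free negations. Each nonconstant output bit costs one wire. Circuits need not be uniform, and $n$ is always sufficiently large.

**Theorem 2.** *Fix $d\ge0$ and let $c=3^{-d}/300$. If a near-Laplacian $\Delta$-reduction with $\Delta\le n^c$ has a depth-$d$ threshold circuit as its encoder, then this circuit has more than $n^{1+c}$ wires.*

For $\mathsf{AC}^0$ we allow any polynomial number of wires and bound the size of the output.

**Theorem 3.** *If a near-Laplacian $\Delta$-reduction with $\Delta\le n^{1/100}$ has a polynomial-size $\mathsf{AC}^0$ encoder, then it outputs at least $n^{3/2}/(\Delta^{60}\,\mathrm{polylog}\,n)$ elements. The exponent of the logarithm depends only on the depth.*

Both bounds fail without the near-Laplacian condition, by a direct use of the Kyng–Zhang gadget.

**Proposition 4.** *There is an $O(\log n)$-reduction with a linear decoder whose encoder has no gates, has $O(n\log n)$ wires, and outputs $O(n)$ 2-commodity edges. The weights can be taken in $\{0,1\}$. Alternatively, all edges can be made strict with weights in $[1,\mathrm{poly}(n)]$.*

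Thus, for constant-depth $n^{o(1)}$-reductions of nearly linear size, two commodities cannot be replaced by one. For strict edges, a weight ratio of $n^{\Theta(1)}$ is necessary and sufficient.

These are size bounds and do not give a space lower bound. A superpolynomial bound in Theorem 3 would put our problem outside $\mathsf L/\mathrm{poly}$, because branching programs give reductions to Laplacians. The same observation shows that the exponent $3/2$ is tight for our hard systems (Proposition 14). We do not treat general Boolean decoders, such as those that extract individual bits of a solution.

To our knowledge, no superlinear bound for such reductions was known. The closest unconditional results are in other models. Andoni, Krauthgamer and Pogrow [AKP19] separate diagonally dominant from positive semidefinite systems in query complexity. Their algorithm has cost polynomial in the condition number and inverse accuracy, so it gives no obstacle once these are large. Andoni et al. [ACK+16] show that general quadratic forms are less compressible than Laplacians at constant accuracy. They also show that on $\tau$ vertices, Laplacians themselves need $\Omega(\tau^2)$ bits at accuracy about $\tau^{-1/2}$. So direct counting fails at high accuracy.

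Our main technical result, Lemma 9, gets around this. An exact Laplacian solution need not have a short description, but the answer decoded from it must *correlate* with a function that does. We then construct systems whose answers have no such correlation.

The plan of restricting and then counting comes from Nechiporuk [Nec66] and Andreev [And87]. Parity encodings were used to simplify $\mathsf{AC}^0$ reductions in [AAR98]. We also use spectral sparsifiers [BSS12], Richardson iteration as in [MRSV17], the discriminator argument of [HMP+93], and a version of the restriction lemma of Impagliazzo, Paturi and Saks [IPS97].

## 2 Two commodities and the hard systems: the easy parts

#### From sparse systems to two commodities

*Proof of Proposition 4.* We use the gadget of [KZ17] as simplified in [Hua20]. Start with vertices $0,\dots,n$, where $x_0$ is now a variable, and put $\xi_i=x_i-x_0$. For each row add private vertices $1',2',3',4'$ and the squares of the eight forms
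$$x_{a_1}-x_{1'},\qquad x_{a_2}-x_{4'},\qquad x_{2'}-x_{a_3},\qquad x_{3'}-x_{a_4},$$
$$y_{1'}-y_{3'},\qquad y_{4'}-y_{2'},\qquad x_{1'}-y_{1'}-x_{2'}+y_{2'},\qquad x_{4'}-y_{4'}-x_{3'}+y_{3'}.$$
The encoder only copies indices into labels.

The eight forms sum to the corresponding entry of $A\xi$. The private variables can give them any values with this sum, uniquely up to a common shift of the four $y$'s. Minimizing over the private variables therefore leaves $\|A\xi\|^2/8$.

Let $f$ and $f'$ be the coefficient vectors of $\xi_1=(A\xi)_1$ and $\xi_n$. Both are orthogonal to $\ker M$. The minimum of $\|A\xi\|^2/8-2(A\xi)_1$ is attained at $A\xi=8e_1$. Hence $f'^\top M^+f=8(A^{-1})_{n,1}$, and this is our decoder.

If $v^\top Mv=1$, then $\|\xi\|=O(n^4)$ and every form has absolute value at most $1$. After subtracting a kernel vector, all coordinates of $v$ are $O(n^4)$. So the nonzero eigenvalues of $M$ lie between $\Omega(n^{-9})$ and $O(n)$.

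For the strict version, let $M_1$ put weight $1$ on all three types on every edge, and output $M'=wM+M_1$. Its nonzero eigenvalues are at least $1/\mathrm{poly}(n)$, since it dominates an unweighted Laplacian with the same kernel. For $g\in\operatorname{im}M$, apply the formula $g^\top M^+g=\max_v(2g^\top v-v^\top Mv)$ to both $M$ and $M'/w$. This gives
$$0\le g^\top M^+g-w\,g^\top M'^+g\le\|M_1\|\,\|M^+g\|^2/w .$$
Taking $g=f\pm f'$ shows that $w\,f'^\top M'^+f$ is a decoder for a large enough $w=\mathrm{poly}(n)$. ∎

#### From bilinear forms to sparse systems

From now on assume $\Delta\le n^{1/100}$, and set
$$\ell=\Delta^9,\qquad k=\Theta\!\left(\sqrt{n/(\ell\log n)}\right),\qquad s=\lfloor k^2/\ell^5\rfloor .$$
The constant in $k$ is a sufficiently small absolute constant. Let $m$ be the power of two in $[k\log n,\,2k\log n)$. Note that $k\ge n^{0.45}\ge\ell^5$.

The hard systems depend on *tables* $U_1,\dots,U_\ell\in(-k,k)^{2k\times2k}$, which we choose later. Obtain $\tilde U_j$ by rounding the entries of $U_j/k$ toward zero to multiples of $2^{-r}$, where $r=\lceil3\log k\rceil$.

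The systems also depend on variable *signs* in $\{\pm1\}$. These are grouped into $\Gamma=8k\ell$ *chains* of $m$ signs each, so $\Gamma m=\Theta(n)$. They determine vectors $u_j,v_j\in\{0,\pm1\}^{2k}$ for $j\le\ell$, whose coordinates we call *slots*. Each slot has two chains of its own and takes the value $(\sigma+\sigma')/2$, where $\sigma,\sigma'$ are the products of the signs in those chains. Put $g_j=v_j^\top\tilde U_ju_j$.

Each of the assignments $x_i=x_a+x_{a'}$, $x_i=x_a/2$ and $x_i=\pm x_a$ can be written as one row of our form. We use them to write a straight-line program starting from $w_0=x_1=1$. Stage $j$ has four steps:

1. Multiply $w_{j-1}$ by every slot of $u_j$.
2. Apply $\tilde U_j$.
3. Multiply the results by the slots of $v_j$.
4. Add them to get $w_j=g_jw_{j-1}$.

Multiplying by a slot takes $2m+2$ rows, one for each sign followed by an addition and a halving. Multiplying by an entry of $\tilde U_j$ takes $O(r)$ rows by Horner's rule. The total is $O(\ell k^2\log n)\le n$. We pad with copying steps so that $x_n=w_\ell$. Once the tables are fixed, each input bit is a constant or a literal of one sign.

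**Claim 5.** *If $1\le|g_j|\le1+4/\ell$ for all $j$, then the system is legal and $\chi=\prod_j\operatorname{sign}(g_j)$.*

*Proof.* The matrix $A$ is triangular with diagonal entries $1$ or $2$, and $x_n=\prod_jg_j$. Up to a factor $1/2$, each entry of $A^{-1}$ is the factor by which a perturbation at one step changes another step.

Within a stage this factor is $O(k^2)$. Indeed, there are $O(k^2)$ routes, each passes through at most three multiplications, and all factors inside a multiplication are at most $2$ in absolute value. A perturbation passes between stages only through the $w_j$, and any product of consecutive $|g_j|$ is at most $e^4$. So all entries of $A^{-1}$ are $O(k^4)$, and $\|A^{-1}\|=O(nk^4)\le n^4$. ∎

A *selection* picks $k$ slots in each of the $2\ell$ vectors. A *substitution* for it replaces every sign by a constant or a literal of $z\in\{\pm1\}^{2k\ell}$, so that the selected slots become the coordinates of $z$ in order and the other slots become $0$.

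Write $z=(z_1,\dots,z_\ell)$, where $z_j=(u,v)\in\{\pm1\}^k\times\{\pm1\}^k$. Let $W_j$ be the selected $k\times k$ submatrix of $U_j$. Call $z$ *good* if for every $j$ the pair $z_j=(u,v)$ satisfies
$$1+1/\ell\le|v^\top W_ju|/k\le1+3/\ell .$$
Rounding changes each bilinear form by at most $k^22^{-r}\le1/\ell$. By Claim 5, a good $z$ gives a legal input, and $\chi(z)$ is the product of the signs of these $\ell$ forms.

## 3 Main lower bound for simple encoders

We first treat encoders that depend only weakly on $z$. Fix a constant $D$ with $N\le n^D$. Implied constants in this section may depend on $D$.

**Definition 6.** A substitution makes an encoder *simple* if, as a function of $z$:

1. at most $s$ elements are nonconstant;
2. every output bit depends on at most $D$ variables;
3. every label takes at most $D$ values.

The number of constant elements is not restricted.

**Theorem 7.** *There are tables, depending only on $n,\Delta,D$, for which no substitution makes the encoder of a near-Laplacian $\Delta$-reduction simple.*

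The theorem follows immediately from Lemmas 9 and 11.

#### From Laplacian solutions to short descriptions

**Fact 8** ([BSS12]). *For every Laplacian $L$ on $\tau$ vertices there is a Laplacian $L'$ with $O(\tau)$ edges such that $L/4\preceq L'\preceq L$.*

For a positive definite matrix $C$ and a set $T$ of coordinates, let $\mathrm{Sc}(C)$ be the Schur complement onto $T$. Its quadratic form is the minimum of that of $C$ over the coordinates outside $T$. Hence $\mathrm{Sc}$ is monotone, and $\mathrm{Sc}(C+V)=\mathrm{Sc}(C)+V$ if $V\succeq0$ is supported on $T$. Also $(C^{-1})_{TT}=\mathrm{Sc}(C)^{-1}$.

**Lemma 9.** *There is a family $\mathcal H$ of at most $2^{k^2/\ell^4}$ functions $\{\pm1\}^{2k\ell}\to[-1,1]$, depending only on $n,\Delta,D$, with the following property. Suppose that, for some tables, a substitution makes the encoder of a near-Laplacian $\Delta$-reduction simple. Then for every distribution $\nu$ on good $z$, some $h\in\mathcal H$ has $|\mathbb E_\nu[h\chi]|>2^{-\ell}$.*

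*Proof.* Until the last step we consider only good $z$. Recall that $\log N\le D\Delta$ and that $\Delta$ is large.

**Step 1: remove the kernel.** Set
$$\mu=2^{-2\Delta^2},\qquad Y=\mu(M+\mu I)^{-1},\qquad X=(Y-Y^2)/\mu .$$
An eigenvalue $\lambda$ of $M$ corresponds to the eigenvalue $\lambda/(\lambda+\mu)^2$ of $X$. This is $0$ if $\lambda=0$, and otherwise lies in $[1/\lambda-2\mu/\lambda^2,\,1/\lambda]$. So $\|X-M^+\|\le2^{2\Delta+1}\mu$, and both matrices have norm at most $2^\Delta$. Replacing $M^+$ by $X$ changes the decoder by at most
$$2^\Delta\cdot\Delta\,2^{\Delta(\Delta-1)}\cdot2^{2\Delta+1}\mu\le1/2 .$$

Expand the resulting polynomial in the auxiliary bits and the entries of $Y$. Its weight is at most $2^\Delta((N+1)/\mu)^\Delta\le2^{3\Delta^3-1}$, and its product with $\chi$ is at least $1/2$. Therefore one of its monomials $g$ satisfies
$$|\mathbb E_\nu[g\chi]|\ge2^{-3\Delta^3}.\tag{1}$$
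Here $g$ is a product of at most $\Delta$ auxiliary bits and at most $2\Delta$ entries of $Y$. All its factors lie in $[-1,1]$.

**Step 2: sparsify the constant part.** Let $T$ consist of the indices of these entries and all label values of nonconstant elements. If $T$ is empty, add one coordinate. Then $\tau=|T|=O(s+\Delta)$.

Write $M=M_0+V(z)$, where $M_0$ is the sum of the constant elements and $V(z)\succeq0$ is supported on $T$. There is a Laplacian $L_0$ with $L_0\preceq M_0\preceq\Delta L_0$. Put $F=\mathrm{Sc}(M_0+\mu I)$ and $G=\mathrm{Sc}(L_0+\mu I)$. Then
$$Y_{TT}=\mu(F+V(z))^{-1},\qquad G\preceq F\preceq\Delta G,\qquad\|F\|\le2^\Delta+1 .$$

The matrix $L_0+\mu I$ has nonpositive off-diagonal entries and row sums $\mu$. Eliminating a coordinate keeps the off-diagonal entries nonpositive and does not decrease any remaining row sum. So $G$ is a Laplacian plus a diagonal matrix with entries at least $\mu$.

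Apply Fact 8 to the Laplacian part. This gives $G'\succeq\mu I$ with $G/4\preceq G'\preceq G$. Round its edge weights and its diagonal part down to multiples of $\mu/(4\tau)$, and call the result $\tilde G$. We have $0\preceq G'-\tilde G\preceq(\mu/2)I\preceq G'/2$. Consequently
$$(\mu/2)I\preceq\tilde G\preceq F\preceq8\Delta\tilde G,\tag{2}$$
and $\tilde G$ can be described with $O(\tau\Delta^2)$ bits.

**Step 3: move the error into the coefficients.** Define
$$Q(z)=8\Delta\tilde G+V(z),\qquad Z(z)=\mu Q(z)^{-1},\qquad R=8\Delta\tilde G-F .$$
The matrix $R$ may have no short description, but it does not depend on $z$. By (2), $0\preceq Z\preceq I$ and $0\preceq R\preceq(1-\frac1{8\Delta})Q$. Hence
$$Y_{TT}=\mu(Q-R)^{-1}=\sum_{j\ge0}(ZR/\mu)^jZ .$$
The $j$th term equals $\mu Q^{-1/2}(Q^{-1/2}RQ^{-1/2})^jQ^{-1/2}$. It is positive semidefinite and has norm at most $(1-\frac1{8\Delta})^j$.

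Keep only the terms with $j<\Delta^5$. The partial sum lies between $0$ and $Y_{TT}$, so its entries are in $[-1,1]$. The truncation therefore changes $g$ by at most $16\Delta^2e^{-\Delta^4/8}$, which is less than half the bound in (1).

Regard the entries of $R$ as coefficients. An entry of the $j$th term is a polynomial of degree at most $j+1$ in the entries of $Z$, with weight at most $(\tau^2\|R\|/\mu)^j\le2^{O(\Delta^2j)}$. The truncated $g$ thus has degree at most $2\Delta^6$ in these entries and weight at most $2^{O(\Delta^8)}$. One of its monomials $h$ satisfies
$$|\mathbb E_\nu[h\chi]|\ge2^{-O(\Delta^8)}>2^{-\ell}.$$

**Step 4: count.** The monomial $h$ is a product of at most $\Delta$ auxiliary bits and at most $2\Delta^6$ entries of $Z(z)$. It involves neither $R$ nor $F$. By simplicity, each output bit is a function of $z$ that can be described with $O(\log n)$ bits. So $h$ is determined by:

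- $T$ and $\tilde G$, using $O((s+\Delta)\Delta^2)$ bits;
- the nonconstant elements as functions of $z$, using $O(s\Delta^2)$ bits;
- its auxiliary bits as functions of $z$, and its list of entries, using $O(\Delta^7)$ bits.

The total is at most $s\ell\le k^2/\ell^4$. Every such description defines a function on all of $\{\pm1\}^{2k\ell}$: evaluate the product, and return $0$ if it is undefined or outside $[-1,1]$. Let $\mathcal H$ consist of these functions. ∎

#### From random tables to small correlation

**Fact 10** (Gaussian concentration; see [BLM13, Theorem 5.6]). *If $f$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\Pr[|f-\mathbb Ef|\ge t]\le2e^{-t^2/(2\lambda^2)}$. By integration, $\|f-\mathbb Ef\|_q\le2\lambda\sqrt q$ for $q\ge2$.*

**Lemma 11.** *Let $\mathcal H$ be any family of at most $2^{k^2/\ell^4}$ functions $\{\pm1\}^{2k\ell}\to[-1,1]$. There are tables such that every selection has a distribution $\nu$ on good $z$ with $|\mathbb E_\nu[h\chi]|\le2^{-\ell}$ for all $h\in\mathcal H$.*

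*Proof.* Choose the table entries to be independent standard Gaussians. With probability $1-o(1)$ they all lie in $(-k,k)$. Expectations and norms in $z$ will use the uniform distribution.

Let $\varphi$ be the odd function with $\varphi(t)=\max\{0,\,1-\ell\,|t-1-2/\ell|\}$ for $t\ge0$. For a $k\times k$ matrix $W$ put $\psi_W(u,v)=\varphi(v^\top Wu/k)$. The function $\varphi$ is $\ell$-Lipschitz, and the products $v_au_b$ are orthonormal. Hence
$$\|\psi_W-\psi_{W'}\|_2\le(\ell/k)\,\|W-W'\|_F .\tag{3}$$
For a selection, put $\Psi(z)=\prod_j\psi_{W_j}(z_j)$. Wherever $\Psi$ is nonzero, $z$ is good and $\operatorname{sign}\Psi=\chi$. We will take $\nu$ proportional to $|\Psi|$, so that
$$\mathbb E_\nu[h\chi]=\mathbb E_z[h\Psi]\,/\,\mathbb E_z|\Psi| .$$

*The denominator.* For fixed $u,v$, the number $v^\top Wu/k$ is a standard Gaussian. Its density exceeds $1/20$ on $[-2,2]$, so $\mathbb E_W\mathbb E_{u,v}|\psi_W|\ge1/(10\ell)$. By (3) and Fact 10,
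$$\Pr_W\big[\mathbb E_{u,v}|\psi_W|<1/(20\ell)\big]\le2e^{-k^2/(800\ell^4)} .$$
There are at most $\ell\,2^{4k}$ submatrices, and $k\ge\ell^5$. So with probability $1-o(1)$, every selection has $\mathbb E_z|\Psi|\ge(20\ell)^{-\ell}$.

*The numerator.* For any real function $h$ of $z_1,\dots,z_j$, define
$$\Phi_jh(W_1,\dots,W_j)=\mathbb E_z\Big[h\prod_{i\le j}\psi_{W_i}(z_i)\Big].$$
Let $q=(k/(160\ell^2))^2$. We claim that
$$\|\Phi_jh\|_q\le(80\ell)^{-j}\,\|h\|_2 .\tag{4}$$
The function $\Phi_1h$ is odd, so it has mean zero. By (3) it is $(\ell\|h\|_2/k)$-Lipschitz. Fact 10 gives (4) for $j=1$.

For the induction step, write $W'=(W_1,\dots,W_{j-1})$ and $h'(W',z_j)=\Phi_{j-1}[h(\cdot,z_j)](W')$. Apply the case $j=1$, then Minkowski's integral inequality, and then the induction hypothesis:
$$\|\Phi_jh\|_q\le\frac1{80\ell}\Big\|\,\|h'\|_{L^2(z_j)}\Big\|_{L^q(W')}\le\frac1{80\ell}\Big\|\,\|h'\|_{L^q(W')}\Big\|_{L^2(z_j)}\le(80\ell)^{-j}\|h\|_2 .$$
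This is the usual tensorization argument from hypercontractivity.

By (4) and Markov's inequality, a fixed selection and a fixed $h\in\mathcal H$ have $|\mathbb E_z[h\Psi]|>(40\ell)^{-\ell}$ with probability at most $2^{-q\ell}$. There are at most $2^{4k\ell}\,2^{k^2/\ell^4}\le2^{5k^2/\ell^4}$ such pairs, while $q\ell=\Omega(k^2/\ell^3)$. So with probability $1-o(1)$, all numerators have absolute value at most $(40\ell)^{-\ell}$. Dividing by the denominator proves the lemma. ∎

## 4 Generalization to constant-depth encoders, and tightness

We now show that for any tables, a small encoder can be made simple. Fixing the tables turns the encoder into a circuit in the $\Gamma m$ signs without increasing its depth or number of wires. In both proofs the constant $D$ is independent of the tables, so we may use the tables of Theorem 7.

To *retire* a chain means to fix its remaining signs so that its product is $+1$ if it is the first chain of its slot, and $-1$ if it is the second. This is possible whenever the chain has a free sign. Retiring both chains makes a slot zero.

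Suppose every chain is retired or has a free sign, and at most $k$ chains are retired. Then the restriction extends to a substitution. In each vector select $k$ slots with no retired chain, and retire the remaining chains of the other slots. In each selected chain keep one free sign and replace it by the appropriate literal. These operations preserve the conditions of Definition 6.

#### From $\mathsf{AC}^0$ encoders to simple encoders

A $p$-random restriction independently leaves each variable free with probability $p$ and otherwise fixes it uniformly. We use the following form of the switching lemma, which builds on work of Håstad and Rossman.

**Fact 12** ([HMS23, Theorem 1.1]). *For every constant $d$ and every polynomial size bound there is $\lambda=(\log n)^{O(d)}$ such that the following holds for all $p$ and $t\ge1$. A function computed by a depth-$d$ $\mathsf{AC}^0$ circuit of that size has decision-tree depth at least $t$ after a $p$-random restriction with probability at most $(p\lambda)^t$.*

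*Proof of Theorem 3.* Let $S$ be the number of elements and take $p=2/k$. With probability $1-o(1)$, every chain keeps a free sign.

Apply Fact 12 to every output bit, and to the indicator of every possible value of every label. These are polynomially many $\mathsf{AC}^0$ functions, and $p\lambda\le n^{-0.4}$. So for a constant $t$ depending only on the polynomial size bounds, with probability $1-o(1)$ they all have decision-tree depth less than $t$.

Each output bit then depends on at most $2^t$ signs. Each nonzero indicator accepts at least a $2^{-t}$ fraction of the assignments, so each label takes at most $2^t$ values. Choose $D\ge2^t$.

An element has $O(\Delta)$ bits, and each is nonconstant with probability at most $p\lambda$. By Markov's inequality, some restriction has all the properties above and leaves $O(S\Delta\lambda/k)$ nonconstant elements. Extend it to a substitution. By Theorem 7, more than $s$ elements are nonconstant. Therefore
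$$S=\Omega\!\left(\frac{k^3}{\ell^5\Delta\lambda}\right)\ge\frac{n^{3/2}}{\Delta^{60}\,\mathrm{polylog}\,n}.\qquad∎$$

#### From $\mathsf{TC}^0$ encoders to simple encoders

The next lemma is a version of the restriction lemma in [IPS97]. We include a proof because we need to control where the free variables fall. After a restriction, call a free variable *spoiled* if some gate that reads it depends on another free variable.

**Lemma 13.** *Consider one layer of threshold gates in which each variable is read by at most $\delta$ gates. For every integer $q\ge\delta$ there is a random restriction such that variables are free independently with probability $1/q$, and each variable is spoiled with probability at most $2\delta^2/q^2$.*

*Proof.* Add dummy gates so that each variable is read by exactly $\delta$ gates. For each gate, every variable it reads has a *favourable* value, given by the sign of its total weight, with ties broken arbitrarily.

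Each gate $f$ picks $\theta_f\in[q]$. Each variable picks one of its $\delta$ gates as its owner, and picks a level in $[q]$. All choices are uniform and independent. A variable with owner $f$ is:

- set favourably for $f$ if its level is below $\theta_f$;
- left free if its level equals $\theta_f$;
- set unfavourably for $f$ otherwise.

Given all the $\theta_f$, the variables are independent and each is free with probability $1/q$.

Fix a variable $i$, a gate $f$ that reads it, and a value for $i$. Let $f'$ be the resulting function of the other variables. Condition on $\theta_g$ for all $g\ne f$. Given $\theta_f=\theta$, let $\pi^+(\theta)$ be the probability that $f'=1$ when all free variables are set favourably for $f$. Define $\pi^-(\theta)$ in the same way with unfavourable values. Then $f'$ is nonconstant under the restriction with probability $\pi^+(\theta)-\pi^-(\theta)$.

In the experiment defining $\pi^-(\theta)$, an input $j$ of $f'$ is favourable with probability $\alpha_j+(\theta-1)/(\delta q)$, where $\alpha_j$ does not depend on $\theta$. For $\pi^+(\theta)$ this probability is larger by exactly $1/q$. Hence $\pi^+(\theta)=\pi^-(\theta+\delta)$ for $\theta\le q-\delta$. Averaging over $\theta$ and telescoping shows that $f'$ is nonconstant with probability at most $\delta/q$.

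This event is independent of whether $i$ is free. If $i$ is spoiled, then it is free and the event occurs for one of the $2\delta$ choices of gate and value. ∎

*Proof of Theorem 2.* Suppose the encoder has at most $n^{1+c}$ wires. Let $\beta$ be the largest power of two not exceeding $n^{10c}$. Then there are at most $\beta\Gamma m$ wires, and $\ell\le n^{9c}=o(\beta)$. For $0\le i\le d$ put
$$\rho_i=\beta^{3^{i+1}-3},\qquad m_i=m/\rho_i .$$
We have $\rho_{i+1}=\beta^6\rho_i^3$ and $\beta\rho_d\le n^{0.1}$, so $m_i\ge n^{0.35}$.

We perform $d$ rounds. After $i$ rounds the depth will be at most $d-i$, and each unretired chain will have exactly $m_i$ free signs. The number of wires never increases.

For the next round put $\delta=\beta^2\rho_i$ and $q=\beta\delta^2$, so that $m_{i+1}=m_i/(\beta q)$. Call a free sign *heavy* if it has more than $\delta$ outgoing wires. There are at most $\Gamma m_i/\beta$ heavy signs. Retire the chains in which more than half the free signs are heavy. There are at most $2\Gamma/\beta$ of them. In every other unretired chain keep $m_i/2$ signs that are not heavy, and fix the rest.

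Apply Lemma 13 to the bottom gates. By the Chernoff bound, with probability $1-o(1)$ every unretired chain keeps at least $m_i/(4q)$ free signs. The expected number of spoiled signs is at most $\Gamma m_i/(\beta q)$. Fix an outcome that satisfies the first bound and has at most twice this many spoiled signs.

Retire the chains with more than $m_i/(8q)$ spoiled signs. There are at most $16\Gamma/\beta$ of them. Every other unretired chain has at least $m_i/(8q)\ge m_{i+1}$ unspoiled free signs. Keep $m_{i+1}$ of them and fix the rest. Each bottom gate is now a constant or a literal, so the bottom layer can be removed. This completes the round.

After $d$ rounds, at most $18d\Gamma/\beta\le k$ chains are retired, and every output bit is a constant or a literal. Choose one free sign uniformly and independently from each unretired chain, and fix the others.

The expected number of nonconstant output bits is at most $\beta\Gamma m/m_d\le8k\ell n^{0.1}$. This is at most $s/2$, because $\ell\le n^{0.03}$ and $k\ge n^{0.45}$. So with probability at least $1/2$, at most $s$ elements are nonconstant.

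Before this last choice there were at most $n^2$ nonconstant labels, each reading $O(\log n)$ signs. A given label reads six chosen signs with probability at most $(O(\log n)/m_d)^6=o(n^{-2})$. So with probability $1-o(1)$, every label takes at most $32$ values.

Some outcome therefore extends to a substitution that makes the encoder simple, for any constant $D\ge32$ with $N\le n^D$. This contradicts Theorem 7. ∎

#### From branching programs to Laplacians

The proof of Theorem 3 uses correctness only on the systems of Section 2 with one choice of tables. For those systems its exponent is optimal.

**Proposition 14.** *For any fixed tables, the legal systems of Section 2 have an $O(\log n)$-reduction whose encoder has no gates and outputs $n^{3/2}\,\mathrm{polylog}\,n$ Laplacian edges.*

*Proof.* We first convert any deterministic branching program for $\chi$ into a reduction. Forget the edge directions, and add a unit-weight edge from the source to every other node. Let $S$ be the total number of edges. Give a program edge weight $4S^2$ if it is consistent with the input, and weight $1$ otherwise. The resulting Laplacian is connected, and its nonzero eigenvalues lie between $1/\mathrm{poly}(S)$ and $\mathrm{poly}(S)$.

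Let $R_{\rm eff}$ be the effective resistance between the source and the accepting sink. If the program accepts, its computation path gives $R_{\rm eff}\le1/(4S)$. Each component of the consistent edges contains exactly one sink. So if the program rejects, a cut of weight at most $S$ separates the two nodes, and $R_{\rm eff}\ge1/S$. Thus $2-4SR_{\rm eff}$ is a decoder of degree one.

It remains to give a small branching program. Each $2^rg_j$ is an integer with $O(\log n)$ bits. Its residue modulo a prime of size $O(\log n)$ has a branching program of width $O(\log n)$ and length $O(k^2m)$: go through the terms of the bilinear form and read four chains for each.

Conversion from Chinese remainder representation is in logarithmic space [HAB02]. So a branching program of size $\mathrm{polylog}\,n$ recovers $\operatorname{sign}(g_j)$ from these residues. Composing the programs and multiplying the $\ell$ signs gives size $\ell k^2m\,\mathrm{polylog}\,n\le n^{3/2}\,\mathrm{polylog}\,n$. ∎
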